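# Uniform Inference on the Threshold from the Lasso-Penalized Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a threshold effect is weak, the least squares likelihood ratio set for the threshold can undercover, and the problem grows with the number of regressors. We ask what happens if the likelihood ratio is formed from the scaled Lasso criterion, penalty included. If the threshold variable, covariates and errors are independent, the problem disappears. Hansen's critical value gives a set that is asymptotically valid uniformly over sparse models, with no lower bound on the threshold effect. The reason is that the penalty adds a negative drift to the likelihood ratio process, and this drift absorbs the degrees of freedom of the fit. The set has the optimal order of length once the effect exceeds its detection level. For effects of the order of the penalty we obtain a new limit law, strictly smaller than Hansen's. A counterexample shows that independence of the threshold variable cannot be dropped.

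JEL classification: C12, C13, C24.

## 1 Introduction

Consider observations $(Y_i,X_i,Q_i)$ from the threshold regression

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the dimension $p$ of $X_i$ may exceed $n$ and at most $s_0$ coefficients are nonzero. For fixed $p$, the standard confidence set for $\tau_0$ inverts the likelihood ratio of Hansen (2000). Its justification needs $\sqrt n\|\delta_0\|_2\to\infty$. For weaker effects, Elliott and Müller (2007) invert a different test, and Yu and Phillips (2023) recalibrate the likelihood ratio using a least favorable distribution.

In high dimensions, Lee et al. (2016) introduce the scaled Lasso for (1.1), and Callot et al. (2017) threshold it to decide whether $\delta_0=0$. Lee et al. (2018), for quantile regression, and Xu et al. (2024) obtain limit laws for refitted threshold estimators under strong identification. Xu et al. allow temporal dependence and several changes, but require at least $n\|\delta_0\|_2^2\gg s_0^2\log^3(pn)$. Cho et al. (2025) and Cho and Li (2025, 2026) estimate a change point near the detection boundary, without confidence sets for its location. Hore and Ramdas (2026) obtain valid sets from any score by recomputing it over permutations of the sample.

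Our starting point is Section 8.6 of Yan (2023), which defines a likelihood ratio that keeps the Lasso penalty. There the penalty is treated as a remainder. The assumption used for this, Assumption 7(iii), makes the design mass of a window of width $\eta$ of smaller order than $\eta$, which is impossible when $Q_i$ is uniform and independent of $X_i$. The later paper of Li and Yan (Remark 2) leaves confidence sets for $\tau_0$ open.

We ask what the penalty does to this statistic when it is not negligible. Shrinkage usually damages inference, which is why slope estimates are desparsified. We find that it protects inference on the threshold, and we make three contributions.

First, the penalized likelihood ratio is asymptotically dominated by Hansen's law, however small $\delta_0$ is. No pretest, debiasing or resampling is needed. Second, the resulting set has length of order $1/(n\|\delta_0\|_2^2)$ once $n\|\delta_0\|_2^2$ exceeds a constant times $\|\delta_0\|_0\log(p\vee n)$. Third, we find the limit law when shrinkage matters to first order. To our knowledge, neither the domination nor this law has been noticed before, even for fixed $p$.

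Section 2 defines the statistic. Section 3 gives the oracle inequalities we need, and Section 4 contains the main results. The proofs are in the Appendix.

## 2 The Model

### Notation

Write $\alpha=(\beta',\delta')'$. Let $X$ and $X(\tau)$ be the matrices with rows $X_i'$ and $X_i'\mathbf 1\{Q_i<\tau\}$, and let $\mathbf X(\tau)=(X,X(\tau))$. A superscript $(j)$ selects an entry or a column. For $a\in\mathbb R^n$, put $\|a\|_n^2=\|a\|_2^2/n$. We use

$$s_\delta=\|\delta_0\|_0,\quad \kappa=\|\delta_0\|_2,\quad \Sigma=E[X_iX_i'],\quad b_n=\sqrt{\log(p\vee n)/n},$$

and $k(\tau)=\#\{i:Q_i<\tau\}$, $k_0=k(\tau_0)$. Positive and negative parts are written $x^+$ and $x^-$.

### 2.1 Lasso Estimation and the Likelihood Ratio

Fix $\mathbb T=[t_0,t_1]\subset(0,1)$, and let $\mathbf D(\tau)$ be diagonal with entries $\|\mathbf X^{(j)}(\tau)\|_n$. With $\lambda=Ab_n$ for a constant $A$, the profiled criterion of Lee et al. (2016) is

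$$V(\tau)=n\min_{\alpha\in\mathbb R^{2p}}\left\{\|Y-\mathbf X(\tau)\alpha\|_n^2+\lambda\|\mathbf D(\tau)\alpha\|_1\right\}.\tag{2.1}$$

Let $\hat\alpha(\tau)$ attain this minimum and let $\hat\tau$ minimize $V$ over $\mathbb T$. The statistic of Yan (2023) and the associated confidence set are

$$LR_n(\tau)=\frac{V(\tau)-V(\hat\tau)}{\hat\sigma^2},\qquad \hat\sigma^2=\frac{V(\hat\tau)}n,\qquad \mathcal C_n=\{\tau\in\mathbb T:LR_n(\tau)\le c_\varepsilon\}.$$

Here $c_\varepsilon=-2\log(1-\sqrt{1-\varepsilon})$ is Hansen's critical value, equal to $7.35$ for $\varepsilon=0.05$.

## 3 Oracle inequalities

**Assumption 1.** *The triples $(X_i,U_i,Q_i)$ are i.i.d., and for a constant $C_1$:*

*(i) $X_i$, $U_i$ and $Q_i$ are mutually independent, and $Q_i$ is uniform on $(0,1)$.*

*(ii) $v'\Sigma v\ge1/C_1$ and $E(v'X_i)^8\le C_1$ for all unit vectors $v$.*

*(iii) $U_i$ has a fixed positive density $f$ with mean zero, variance $\sigma^2$ and finite eighth moment. The score $\varphi=(\log f)'$ is Lipschitz.*

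*(iv) There is a sequence $B=B_n\ge1$ with $(s_0B^2+B^{10})b_n\to0$ and*

$$\sup_{\|v\|_2=1}n\,\mathbb P\left\{\|X_i\|_\infty\vee|v'X_i|\vee|U_i|>B\right\}\to0 .$$

Independence of $Q_i$ is also assumed by Callot et al. (2017) and is used in the proof of Lemma 4 of Yan (2023). Section 4.4 shows why we need it. Part (iii) allows Gaussian and logistic errors, as well as polynomial tails. For sub-Gaussian data, (iv) holds if $s_0^2\log^3(p\vee n)+\log^{11}(p\vee n)=o(n)$.

With $s_0\ge1$, the parameter space is

$$\mathcal P_n=\{(\alpha_0,\tau_0):\|\alpha_0\|_0\le s_0,\ \|\beta_0\|_\infty\le C_1,\ \kappa\le C_1,\ \tau_0\in\mathbb T\}.$$

It imposes no identification condition. In all theorems $A\ge A_0$, where $A_0$ depends only on $C_1$, $f$, $t_0$ and $t_1$.

**Theorem 1.** *Let Assumption 1 hold, and put $\gamma(\tau)=\min\{k_0/k(\tau),(n-k_0)/(n-k(\tau))\}$. There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P_n$, for every $\tau\in\mathbb T$ the minimizer $\hat\alpha(\tau)$ is unique and*

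$$\|\Sigma(\hat\delta(\tau)-\gamma(\tau)\delta_0)\|_\infty\le C\lambda,\qquad \|\hat\delta(\tau)-\gamma(\tau)\delta_0\|_2\le C\sqrt{s_\delta}\,\lambda,\qquad \|\hat\delta(\tau)\|_0\le Cs_\delta .$$

These bounds involve the sparsity of $\delta_0$ only. Cho et al. (2025) obtain such rates with estimators designed for the change. Theorem 1 shows that the scaled Lasso already has them. In particular, if $\delta_0=0$ it returns the linear model, with no thresholding step and no irrepresentable condition.

## 4 Inference on the Threshold

### 4.1 Uniform validity

**Theorem 2.** *Let Assumption 1 hold. If $U_i$ is Gaussian, then for every $x>0$,*

$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\ \mathbb P\{LR_n(\tau_0)\le x\}\ \ge\ (1-e^{-x/2})^2 .\tag{4.1}$$

*For any other error law in Assumption 1, (4.1) holds with $\mathcal P_n$ replaced by $\mathcal P_n\cap\{\kappa\le\bar\kappa_n\}$, for every sequence $\bar\kappa_n\to0$. In both cases $\mathcal C_n$ has uniform asymptotic coverage at least $1-\varepsilon$.*

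The upper bound on $\kappa$ for non-Gaussian errors also appears in Hansen (2000), because the limit under a fixed effect depends on the error law. What is new is the absence of a lower bound.

The theorem fails without the penalty. Take $\lambda=0$, $\delta_0=0$ and $p$ fixed. The statistic then converges to $\sup_\tau\mathcal T_p(\tau)-\mathcal T_p(\tau_0)$, where $\mathcal T_p$ is a sum of $p$ independent squared standardized Brownian bridges (Andrews, 1993). As $p\to\infty$, the finite-dimensional laws of $(\mathcal T_p-p)/\sqrt{2p}$ approach those of a time-changed Ornstein–Uhlenbeck process. That process almost surely does not peak at $\tau_0$, so the limiting coverage tends to zero.

To see why the penalty helps, fix $\tau$ and put $t=k(\tau)/n$ and $\hat\delta=\hat\delta(\tau)$. Let $r_i$ be the Lasso residuals, and define

$$\Pi=\lambda\sum_j\|X^{(j)}(\tau)\|_n|\hat\delta^{(j)}|,\qquad \zeta=\frac{2n^{-1}\sum_ir_iX_i'\hat\delta}{\lambda\sum_j\|X^{(j)}\|_n|\hat\delta^{(j)}|},$$

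$$\mu_-=\frac{\Pi}{2t},\qquad \mu_+=\Pi\,\frac{1+t-2\zeta\sqrt t}{2t(1-t)},\tag{4.2}$$

with $\zeta=0$ if $\hat\delta=0$. The optimality conditions for $\beta$ give $|\zeta|\le1$. Hence $1+t-2\zeta\sqrt t\ge(1-\sqrt t)^2$, and $\mu_\pm\ge0$.

Now move the split one observation further from $\tau_0$, and put $q=\hat\delta'\Sigma\hat\delta$. With the coefficients held fixed, the change in $-V$ has mean about $-q-\mu_\pm$ and variance about $4\sigma^2q$. Mean $-q$ alone would give Hansen's law. Refitting the coefficients adds a positive term of order $\|\hat\delta\|_0/n$, which is the term that defeats least squares.

The proof shows that $\mu_\pm$ pays for this term. It cannot do so at every step, since a selected coefficient may be arbitrarily small. Lemmas 3 and 4 show that the accumulated shortfall vanishes.

### 4.2 Length of the confidence set

For a constant $C_2$ fixed in the Appendix, define the part of the effect that is visible above the penalty by

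$$\omega^2=\sum_j\left[\left(|(\Sigma\delta_0)^{(j)}|-C_2\lambda\right)^+\right]^2 .$$

**Theorem 3.** *Under Assumption 1, uniformly over $\mathcal P_n$,*

$$n\omega^2\sup_{\tau\in\mathcal C_n}|\tau-\tau_0|=O_p(1).$$

*There is a constant $C$ such that $\omega\ge\kappa/C$ whenever $\kappa^2\ge Cs_\delta\lambda^2$.*

The resulting order $1/(n\kappa^2)$ matches the lower bound for estimating a change point (Rinaldo et al., 2021). The signal condition matches the detection boundary $n\kappa^2\asymp s_\delta\log p$ when $p\ge n$ and $s_\delta\le p^{a}$ for some $a<1/2$ (Cho and Li, 2025). A single entry of $\Sigma\delta_0$ exceeding $2C_2\lambda$ in absolute value already makes $\mathcal C_n$ shrink to $\tau_0$.

### 4.3 Asymptotic distribution

Let $LR_{n,-}$ and $LR_{n,+}$ be the suprema of $(V(\tau_0)-V(\tau))/\hat\sigma^2$ over $\tau\in[t_0,\tau_0]$ and over $\tau\in[\tau_0,t_1]$. Their maximum is $LR_n(\tau_0)$. With all quantities evaluated at $\tau_0$, put

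$$\hat\rho_\pm=\frac{\|X\hat\delta\|_n^2}{\|X\hat\delta\|_n^2+\mu_\pm}\le1 .$$

**Theorem 4.** *Let Assumption 1 hold and fix $\tau_0\in(t_0,t_1)$. Consider a sequence in $\mathcal P_n$ with $\kappa\to0$ and $\omega^2\ge c_0s_\delta\lambda^2>0$ for a constant $c_0$. Then*

$$\left(LR_{n,-}/\hat\rho_-,\ LR_{n,+}/\hat\rho_+\right)\xrightarrow{d}(2E_1,2E_2),$$

*where $E_1,E_2$ are independent standard exponential variables. If $\kappa^2/(s_\delta\lambda^2)\to\infty$, then $\hat\rho_\pm\xrightarrow{p}1$. If $\|\Sigma\delta_0\|_\infty=O(\lambda)$, then $\hat\rho_\pm$ are bounded away from one with probability tending to one.*

Hansen's law is that of $2\max(E_1,E_2)$. It is therefore the exact limit for strong shrinking effects, and the bound (4.1) cannot be improved. For effects of the order of the penalty, each side is deflated by its own factor, and both factors can be computed under the null hypothesis.

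### 4.4 A dependent threshold variable

**Proposition 1.** *There is a design with Gaussian errors that satisfies Assumption 1, except that $X_i$ depends on $Q_i$, and a sequence in $\mathcal P_n$ along which $\mathbb P\{\tau_0\in\mathcal C_n\}\to0$ for every $A>0$.*

In this example, the shrinkage of $\hat\beta$ leaves a residual that is correlated with a covariate inside each half of the sample. The Lasso mistakes this for a threshold effect.

## 5 Conclusion

Under independence, keeping the Lasso penalty in the likelihood ratio makes the classical threshold confidence set robust to weak identification, and the set stays short when the effect is detectable. Our results are asymptotic and use a sufficiently large deterministic penalty. We have not treated cross-validated penalties or heteroskedastic errors. It is open whether a different penalty gives the same protection when the threshold variable depends on the covariates.

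## 6 Appendix

We condition on $Q_1,\dots,Q_n$ and assume $\sup_\tau|k(\tau)/n-\tau|\le n^{-1/3}$, which has probability tending to one. After sorting by $Q_i$, the pairs $(X_i,U_i)$ remain i.i.d.

A threshold is now a split $k\in\mathcal K=\{k(t_0),\dots,k(t_1)\}$, and we put $t=k/n$. Let $L_k(\alpha)$ be $n$ times the objective in (2.1), with design $\mathbf X_k$, minimizer $\hat\alpha_k$ and minimum $V_k$. Write $w_{kj}^2=n^{-1}\sum_{i\le k}(X_i^{(j)})^2$, $J_k=\operatorname{supp}\hat\delta_k$ and $q_k=\hat\delta_k'\Sigma\hat\delta_k$.

Constants $c,C$ depend only on $C_1,f,t_0,t_1$. **They do not depend on $A$.** Terms $o(1)$ may depend on $A$, but are deterministic and uniform over $\mathcal P_n$, $k$ and the $Q_i$. Throughout, $n$ is large.

### 6.1 Proofs for Section 3

Write $\delta_0=\kappa v_0$ with $\|v_0\|_2=1$. Let $\mathcal H$ be the set of products of at most four factors taken from $X^{(1)},\dots,X^{(p)},v_0'X,U,\varphi(U)$. Let $\mathbb A$ be the event that

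$$\max_i\left(\|X_i\|_\infty\vee|v_0'X_i|\vee|U_i|\right)\le B,\qquad \frac1n\sum_i\left[U_i^6+(v_0'X_i)^6\right]\le C,\tag{6.1}$$

and that, for all $g\in\mathcal H$ and all intervals $I\subset\{1,\dots,n\}$,

$$\Big|\sum_{i\in I}(g_i-Eg)\Big|\le C_0nb_n\left(\sqrt{|I|/n}+B^4b_n\right).\tag{6.2}$$

For suitable $C$ and $C_0$ we have $\mathbb P(\mathbb A)\to1$. Indeed, (6.1) follows from Assumption 1(iv) and the bounded eighth moments. For (6.2), set $g_i$ to zero when observation $i$ violates the bound $B$. The truncated variable is bounded by $CB^4$ and has bounded variance. By the Cauchy–Schwarz inequality its mean changes by $o(n^{-1/2})$. Bernstein's inequality and a union bound then apply.

Let $\mathbb A_k$ be the event that (6.1) holds and that the left side of (6.2) is at most $2C_0nb_n$ for all $g$ and for $I=\{1,\dots,l\}$, $l\in\{k,k_0,n\}$. Define $\mathbb A_k'$ in the same way with $3C_0$. One summand is $O(B^4)=o(nb_n)$, so

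$$\mathbb A\subset\mathbb A_k\subset\mathbb A'_{k-1}\cap\mathbb A'_k\cap\mathbb A'_{k+1}.$$

On $\mathbb A_k'$ we have, entrywise,

$$\frac1n\mathbf X_k'\mathbf X_k=\Omega+O(b_n),\qquad \Omega=\begin{pmatrix}\Sigma&t\Sigma\\t\Sigma&t\Sigma\end{pmatrix},$$

and the eigenvalues of $\Omega$ lie in $[c,C]$. We repeatedly use the following fact. If $\|v\|_1\le C\sqrt{s_0}\|v\|_2$, then an entrywise error $O(b_n)$ changes a quadratic form in $v$ by $o(\|v\|_2^2)$.

Let $\gamma=\gamma(\tau)\in[c,1]$ and $\delta^*=\gamma\delta_0$. Put $\beta^*=\beta_0$ if $k\ge k_0$, and $\beta^*=\beta_0+(1-\gamma)\delta_0$ if $k\le k_0$. Then $u=Y-\mathbf X_k\alpha^*$ has entries

$$u_i=U_i+a_iX_i'\delta_0 .$$

The numbers $a_i\in[-1,1]$ are constant on each of the three blocks cut out by $k$ and $k_0$, and they sum to zero on each side of $k$. They vanish for $i>k$ if $k\ge k_0$, and for $i\le k$ if $k\le k_0$. Consequently $\|\mathbf X_k'u\|_\infty\le Cnb_n$ on $\mathbb A_k'$.

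Let $e=(e_\beta',e_\delta')'=\hat\alpha_k-\alpha^*$, and let $r$ be the residual vector. The Karush–Kuhn–Tucker (KKT) conditions say that $2|r'\mathbf X_k^{(j)}|\le n\lambda\|\mathbf X_k^{(j)}\|_n$ for all $j$, with equality and matching sign on the support of $\hat\alpha_k$. Call a column *tight* if equality holds.

**Lemma 1.** *If $A$ is large enough, then on $\mathbb A_k'$:*

*(i) at most $Cs_0$ columns are tight, they are linearly independent, and $\hat\alpha_k$ is unique;*

*(ii) $\|e\|_1\le Cs_0\lambda$ and $\|\Sigma e_\beta\|_\infty+\|\Sigma e_\delta\|_\infty\le C\lambda$;*

*(iii) $\|e_\delta\|_2\le C\sqrt{s_\delta}\lambda$ and $|J_k|\le Cs_\delta$;*

*(iv) $V_k/n\ge\sigma^2-o(1)$, and $V_k/n=\sigma^2+o(1)$ if $k=k_0$.*

*Proof.* Parts (i) and (ii) follow the usual Lasso argument (Bickel et al., 2009). Let $S=\operatorname{supp}\alpha^*$, so that $|S|\le2s_0$. The inequality $L_k(\hat\alpha_k)\le L_k(\alpha^*)$ gives

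$$\|\mathbf X_ke\|_n^2\le C\lambda\|e_S\|_1-c\lambda\|e_{S^c}\|_1 .$$

Hence $\|e\|_1\le C\sqrt{s_0}\|e\|_2$, and then $\|e\|_2\le C\sqrt{s_0}\lambda$. It follows that, entrywise,

$$\mathbf X_k'r/n=-\Omega e+O(b_n).\tag{6.3}$$

Together with the KKT conditions, this proves (ii).

A tight column has $|(\Omega e)^{(j)}|\ge c\lambda$, so there are at most $Cs_0$ of them. Any $Cs_0$ columns are linearly independent. All minimizers share the residual $r$ and are supported on tight columns, which proves (i).

For (iii), subtract $t$ times the first block of (6.3) from the second. This eliminates $e_\beta$:

$$\frac1n\sum_{i\le k}X_ir_i-\frac tn\sum_{i\le n}X_ir_i=-t(1-t)\Sigma e_\delta+O(b_n).$$

For $j\in J_k$, the $j$th entry on the left, multiplied by the sign of $\hat\delta_k^{(j)}$, is at least

$$\tfrac\lambda2(w_{kj}-tw_{nj})=\tfrac\lambda2\left[(\sqrt t-t)\Sigma_{jj}^{1/2}+o(1)\right].$$

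So for large $A$,

$$\operatorname{sign}(\hat\delta_k^{(j)})\,(\Sigma e_\delta)^{(j)}\le-c\lambda,\qquad j\in J_k .$$

Coordinates outside the support of $\delta_0$ therefore contribute nonpositive terms to $e_\delta'\Sigma e_\delta$. Thus $e_\delta'\Sigma e_\delta\le C\lambda\sqrt{s_\delta}\|e_\delta\|_2$. Also $c^2\lambda^2|J_k|\le\|\Sigma e_\delta\|_2^2$. These two bounds give (iii).

Finally, $\lambda\|\hat\alpha_k\|_1\le Cs_0\lambda=o(1)$, so

$$V_k/n=\|u\|_n^2+o(1)=\sigma^2+\delta_0'\Sigma\delta_0\,n^{-1}\textstyle\sum_ia_i^2+o(1).$$

This proves (iv). □

*Proof of Theorem 1.* Apply Lemma 1 on $\mathbb A$ for every $k\in\mathcal K$. □

By part (iv), $\hat\sigma^2=\sigma^2+o(1)$ on $\mathbb A$.

### 6.2 Moving one observation

We follow two walks from $k_0$, in directions $\iota=+1$ and $\iota=-1$. A step from $k$ to $k'=k+\iota$ moves one observation $i$ across the split. For $\iota=+1$ we have $i=k+1$, and we call $\{k+1,\dots,n\}$ the *pool*. For $\iota=-1$ we have $i=k$, and the pool is $\{1,\dots,k\}$.

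Let $\mathcal F_0$ be generated by the two unordered collections of pairs $(X_i,U_i)$ with $i\le k_0$ and with $i>k_0$. Conditioning of this kind goes back to Worsley (1986) and underlies Hore and Ramdas (2026). For each walk, let $\mathcal F_l$ be generated by $\mathcal F_0$ and the first $l$ observations moved.

At $k=k_0+\iota l$, the function $L_k$ and the event $\mathbb A_k$ are $\mathcal F_l$-measurable. The next observation is uniform on the pool, so conditional expectations are pool averages. We denote them by a bar. Given $\mathcal F_0$, the two walks are independent.

**Lemma 2.** *Let $k=k_0+\iota l$ and $k'$ lie in $\mathcal K$. On $\mathbb A_k$ we can write $V_k-V_{k'}=\chi+\Gamma$, with $\chi$ and $\Gamma$ both $\mathcal F_{l+1}$-measurable, so that*

$$\bar\chi=-(1+o(1))(q_k+\mu_\iota),\tag{6.4}$$

$$\overline{(\chi-\bar\chi)^2}=(4\sigma^2+O(\kappa)+o(1))q_k,\qquad \overline{|\chi-\bar\chi|^3}\le(C\kappa+o(1))q_k,\tag{6.5}$$

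$$0\le\Gamma\le\frac Cn\sum_{j\in J_k}(1+U_i^2)(X_i^{(j)})^2+\frac{CB^4}nN_{k'} .\tag{6.6}$$

*Here $\mu_\iota$ is given by (4.2) at $k$, and $N_{k'}=\#\{j:0<|\hat\delta_{k'}^{(j)}|<a^*\}$, where $a^*=CB^2/n$.*

*Proof.* Put $d=X_i'\hat\delta_k$, $q=q_k$ and

$$\pi_j=n\lambda|w_{k'j}-w_{kj}|=\lambda(X_i^{(j)})^2/(w_{kj}+w_{k'j}).$$

Then $V_k-V_{k'}=\xi+G$, where

$$\xi=L_k(\hat\alpha_k)-L_{k'}(\hat\alpha_k)=2\iota r_id-d^2-\iota\sum_j\pi_j|\hat\delta_k^{(j)}|,$$

and $G=L_{k'}(\hat\alpha_k)-V_{k'}\ge0$ is the gain from refitting. On the pool $u_i=U_i$, so $|r_i-U_i|\le B\|e\|_1=o(1/B)$.

**Step 1: the gain.** The vector $h=\hat\alpha_{k'}-\hat\alpha_k$ has at most $Cs_0$ nonzero entries. Optimality of $\hat\alpha_k$ gives

$$L_k(\hat\alpha_k+h)-V_k\ge\|\mathbf X_kh\|_2^2\ge2cn\|h\|_2^2 .\tag{6.7}$$

Let $x_i=(\mathbf X_kh)^{(i)}$ and $y_i=X_i'h_\delta$. Replacing $\hat\alpha_k$ by $\hat\alpha_k+h$ changes the least squares part of $L_k-L_{k'}$ by

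$$2\iota r_iy_i-2d(\iota x_i+y_i)-2\iota x_iy_i-y_i^2,\tag{6.8}$$

and changes the penalty part by at most $\sum_j\pi_j|h_\delta^{(j)}|$. The gain $G$ equals the total change minus the left side of (6.7). Since $|x_i|+|y_i|\le CB\sqrt{s_0}\|h\|_2$, we get

$$G\le\eta d^2+\sum_j\left[m_j|h_\delta^{(j)}|-cn(h_\delta^{(j)})^2\right],$$

where $\eta=CB^2s_0/n=o(1)$ and

$$m_j=2|r_iX_i^{(j)}|+\pi_j\le C(1+|U_i|)|X_i^{(j)}|\le CB^2 .$$

Each summand is at most $m_j^2/(4cn)$. For $j\notin J_k$ we have $h_\delta^{(j)}=\hat\delta_{k'}^{(j)}$, and the summand is positive only if $0<|\hat\delta_{k'}^{(j)}|<m_j/(cn)\le a^*$. So (6.6) holds with

$$\chi=\xi+\min(G,\eta d^2),\qquad \Gamma=(G-\eta d^2)^+ .$$

**Step 2: the mean.** The KKT conditions and the definition of $\zeta$ give

$$2\sum_{m\le k}r_mX_m'\hat\delta_k=n\Pi,\qquad 2\sum_{m\le n}r_mX_m'\hat\delta_k=n\Pi\left(\zeta/\sqrt t+o(1)\right).$$

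Hence $\overline{2\iota r_id}$ equals $-\Pi/t$ for $\iota=-1$, and equals $\Pi(\zeta/\sqrt t-1+o(1))/(1-t)$ for $\iota=+1$.

The pool average of $(X_i^{(j)})^2$ is $(1+o(1))w_{kj}^2/t$. So the pool average of $\sum_j\pi_j|\hat\delta_k^{(j)}|$ is $(1+o(1))\Pi/(2t)$. Also $\overline{d^2}=(1+o(1))q$. Adding these terms and using $\mu_\iota\ge c\Pi$ proves (6.4).

**Step 3: higher moments.** Write $\hat\delta_k=\theta v_0+v$. We take $(\theta,v)=(\gamma\kappa,e_\delta)$ if $\|e_\delta\|_2\le\|\hat\delta_k\|_2$, and $(\theta,v)=(0,\hat\delta_k)$ otherwise. In both cases

$$\theta\le\kappa,\qquad \theta+\|v\|_2\le C\sqrt q,\qquad \|v\|_0\le Cs_0,\qquad \|v\|_1\le Cs_0\lambda .$$

Thus $(1+|U_i|)|X_i'v|=o(1)$, and the pool average of $(1+U_i^2)(X_i'v)^2$ is at most $Cq$. With (6.1), this gives

$$\overline{d^4}\le(C\kappa^2+o(1))q,\qquad \overline{(1+|U_i|)^3|d|^3}+\overline{d^6}\le(C\kappa+o(1))q .$$

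Moreover, $\overline{U_i^2d^2}=(\sigma^2+o(1))q$ and

$$\sum_j\pi_j|\hat\delta_k^{(j)}|\le C\lambda B^2\sqrt{s_0q}=o(\sqrt q).$$

Finally, $q\le C\kappa^2+o(1)$ and $\Pi^2\le Cs_0\lambda^2q$, so $\bar\chi^2\le(C\kappa^2+o(1))q$. These bounds and $|r_i-U_i|=o(1)$ prove (6.5). □

### 6.3 Small Lasso coefficients

The next lemma says that selected coefficients are rarely tiny. It uses the correspondence between the data and the pair formed by the Lasso solution and its residual, as in Tibshirani (2013) and Zhou (2014).

For a constant $K>0$, put

$$Z_k=n\lambda\|\hat\delta_k\|_1/K,\qquad W_k=|J_k|-Z_k .$$

**Lemma 3.** *For every $k\in\mathcal K$:*

*(i) $E[(B^4N_k-|J_k|)^+;\mathbb A_k']=o(1)$.*

*(ii) If $A\ge CK$, then for every fixed $m\ge3$,*

$$E[W_k^+;\mathbb A_k']\le\tfrac12E[W_k^-;\ \mathbb A,\ Z_k\le7m]+m(2/3)^m+o(1).$$

*Proof.* Condition on $X$. Let $\mathcal U$ be the set of error vectors for which the tight columns are linearly independent. It contains $\mathbb A_k'$, and the solution is unique on it.

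Let $\psi$ be continuous, strictly increasing and piecewise linear on $(0,\infty)$, with $0\le\psi(x)-x\le b_n$. Define $v$, supported on $J_k$, by

$$v^{(j)}=\operatorname{sign}(\hat\delta_k^{(j)})\left[\psi(|\hat\delta_k^{(j)}|)-|\hat\delta_k^{(j)}|\right].$$

Let $T$ be the map that adds $X_i'v\,\mathbf 1\{i\le k\}$ to each $U_i$.

The vector $(\hat\beta_k,\hat\delta_k+v)$ satisfies the KKT conditions for the transformed data, with the same residual and the same signs. So $T$ maps $\mathcal U$ into itself. It is injective, because the new solution determines the old one and hence $v$.

Fix the support and signs of $\hat\alpha_k$. Its nonzero entries, together with the projection of $Y$ orthogonal to the selected columns, are then affine coordinates for $U$. In these coordinates $T$ has Jacobian $\prod_{j\in J_k}\psi'(|\hat\delta_k^{(j)}|)$.

Since $E\varphi(U_i)=0$ and $\varphi$ is Lipschitz, on $\mathbb A_k'$ we have

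$$\sum_{i\le k}\log\frac{f(U_i+X_i'v)}{f(U_i)}\ge\sum_{i\le k}\varphi(U_i)X_i'v-Cn\|v\|_2^2\ge-C_3nb_n\|v\|_1 .$$

A change of variables now gives, for every nonnegative function $F$ of the data,

$$E\Big[(F\circ T)\,e^{-C_3nb_n\|v\|_1}\prod_{j\in J_k}\psi'(|\hat\delta_k^{(j)}|);\ \mathbb A_k'\Big]\le EF .\tag{6.9}$$

(i) Take $F=1$ and $\psi(x)=x+(z-1)\min(x,a^*)$, with $z=1/(C_3nb_nB^4a^*)$. Then $z\asymp1/(B^6b_n)\to\infty$ and $za^*\le b_n$. By (6.9),

$$E[z^{N_k}e^{-|J_k|/B^4};\mathbb A_k']\le1 .$$

When $B^4N_k>|J_k|$, the integrand is at least $(z/\mathrm e)^{N_k}\ge N_kz/\mathrm e$. So the expectation in (i) is at most $\mathrm eB^4/z=O(B^{10}b_n)$.

(ii) Measure the coefficients in the units $x_j=n\lambda|\hat\delta_k^{(j)}|/K$, so that $Z_k=\sum_jx_j$. In these units use the map

$$x\mapsto x+3\min(x,2)+3 .$$

It is admissible because $9K/(n\lambda)\le b_n$.

Suppose $W_k>0$. Then more than half of the $x_j$, $j\in J_k$, are below $2$, so the Jacobian is at least $2^{|J_k|}$. The total displacement is at most $6|J_k|$. So the exponential factor in (6.9) is at least $\exp(-6C_3K|J_k|/A)\ge(3/4)^{|J_k|}$. Therefore

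$$E[(F\circ T)(3/2)^{|J_k|};\ \mathbb A_k',\ W_k>0]\le EF .$$

With $F=1$, the event $|J_k|>m$ contributes at most $m(2/3)^m$ to $E[W_k^+;\mathbb A_k']$.

If $W_k>0$ and $|J_k|\le m$, then $Z_k\circ T$ lies between $3|J_k|$ and $7m$. Take $F=W_k^-\mathbf 1\{U\in\mathcal U,\ Z_k\le7m\}$. On this event $F\circ T\ge2|J_k|\ge2W_k^+$, so its contribution is at most $EF/2$. Since $F\le7m$, restricting $EF$ to $\mathbb A$ costs $o(1)$. □

### 6.4 Proofs of Theorems 2 and 3

Fix a walk, and from now on index quantities by the step number $l$. Thus $V_0$ is the criterion at $k_0$.

Let $\nu$ be the first $l$ at which $\mathbb A_{k_0+\iota l}$ fails or the walk has reached the end of $\mathcal K$. This is a stopping time, and on $\mathbb A$ the walk is completed. For $l\le\nu$, define

$$M_l=\sum_{l'<l}(\chi_{l'}-\bar\chi_{l'}),\qquad H_l=\sum_{l'<l}q_{l'} .$$

Both are held constant after $\nu$. Then $M$ is a martingale and $H$ is predictable.

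**Lemma 4.** *If $A$ is large enough, there are numbers $\eta_n\to0$ and a variable $R^*\ge0$ with $ER^*=o(1)$ such that*

$$V_0-V_l\le\Lambda_l+R^*\quad\text{for all }l\le\nu,\qquad\text{where }\Lambda_l=M_l-(1-\eta_n)H_l .$$

*Proof.* **Step 1: summing the gains.** We claim that, for all $l_1\le l_2\le\nu$,

$$\sum_{l_1\le l<l_2}\Gamma_l\le\frac{C_4}n\sum_{l_1\le l<l_2}|J_l|+R,\qquad R\ge0,\quad ER=o(1).\tag{6.10}$$

The first term in (6.6) has conditional mean at most $C|J_l|/n$ and is bounded by $CB^4s_0/n$. Its compensated sum is therefore a martingale with second moment at most $CB^4s_0^2/n=o(1)$. By Doob's inequality, twice its maximal absolute value can be put into $R$.

For the second term, use

$$B^4N_{l+1}\le|J_{l+1}|+(B^4N_{l+1}-|J_{l+1}|)^+ .$$

The excess goes into $R$ by Lemma 3(i). Shifting the index of $|J_{l+1}|$ costs $Cs_0/n$. This proves (6.10).

By (6.4), $\bar\chi_l\le-(1-\eta_n)q_l-c_4\lambda\|\hat\delta_l\|_1$ for some $\eta_n\to0$. Set $K=C_4/c_4$. This constant does not depend on $A$, so Lemma 3(ii) applies for large $A$. We obtain

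$$V_{l_1}-V_{l_2}\le\Lambda_{l_2}-\Lambda_{l_1}+\frac{C_4}n\sum_{l_1\le l<l_2}W_l+R .\tag{6.11}$$

It remains to show that the finite number $w=n^{-1}E\sum_{l<\nu}W_l^+$ tends to zero.

**Step 2: the shortfall vanishes.** Fix $m\ge3$. Let $\varsigma$ be the first $l<\nu$ with $Z_l\le7m$, and set $\varsigma=\nu$ if there is none.

Let $V^{\rm lin}=\min_\beta L_k(\beta,0)$, which does not depend on $k$. The KKT conditions give

$$V_k\le V^{\rm lin}\le L_k(\hat\beta_k,0)=V_k+\sum_{i\le k}(X_i'\hat\delta_k)^2 .$$

So if $\varsigma<\nu$, then

$$V_\varsigma-V_\nu\ge V_\varsigma-V^{\rm lin}\ge-Cn\|\hat\delta_\varsigma\|_1^2\ge-\frac{CK^2m^2}{n\lambda^2}=-o(1).$$

Apply (6.11) between $\varsigma$ and $\nu$ and take expectations. Since $\Lambda$ is a supermartingale, optional stopping yields

$$\frac1nE\sum_{\varsigma\le l<\nu}W_l^-\le w+o(1).$$

On $\mathbb A$, every nonterminal step with $Z_l\le7m$ lies in $[\varsigma,\nu)$. Summing Lemma 3(ii) over the at most $n$ nonterminal steps therefore gives

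$$w\le\tfrac12w+m(2/3)^m+o(1).$$

Let $n\to\infty$ and then $m\to\infty$. □

**Lemma 5.** *(i) For $m>0$,*

$$\mathbb P\{\Lambda_l>-H_l/2\text{ for some }l\text{ with }H_l\ge m\mid\mathcal F_0\}\le C/m .$$

*(ii) If $\kappa\to0$, then for each $x>0$,*

$$\mathbb P\{\max_l\Lambda_l>x\mid\mathcal F_0\}\le e^{-x/(2\sigma^2)}+o(1).$$

*Proof.* (i) On the event in question, there are $j\ge0$ and $l$ with $H_l\le2^{j+1}m$ and $M_l>2^jm/4$. Stop $M$ before $H$ exceeds $2^{j+1}m$. By (6.5), the stopped martingale has variance at most $C2^jm$. Doob's inequality bounds the probability for this $j$ by $C/(2^jm)$. Now sum over $j$.

(ii) Fix $0<\theta<1/(2\sigma^2)$. Let $\phi(y)=e^{\theta(y-x)}$ for $y\le x$, and continue $\phi$ beyond $x$ by its cubic Taylor polynomial. Then $\phi>0$, $\phi\ge1$ on $[x,\infty)$, and $\phi'''$ is bounded.

When $\Lambda_l\le x$ and $l<\nu$, Taylor's formula and (6.5) give

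$$E[\phi(\Lambda_{l+1})-\phi(\Lambda_l)\mid\mathcal F_l]\le\phi(\Lambda_l)(-\theta+2\sigma^2\theta^2)q_l+o(1)q_l\le o(1)q_l .$$

Stop when $\Lambda_l>x$ or $H_l\ge m$. The probability that $\Lambda$ has exceeded $x$ by then is at most $e^{-\theta x}+o(1)(m+C)$. By (i), a later crossing has probability at most $C/m$. Let $n\to\infty$, then $m\to\infty$, then $\theta\uparrow1/(2\sigma^2)$. □

*Proof of Theorem 2.* By passing to subsequences, it suffices to treat parameter sequences with $\kappa\to0$ and, for Gaussian errors, sequences with $\kappa$ bounded away from zero. Note that $\hat\sigma^2LR_n(\tau_0)$ is the maximum of $V_0-V_l$ over both walks.

Suppose $\kappa\to0$. By Lemma 4, this maximum is at most the larger of the two values of $\max_l\Lambda_l$, plus $o_p(1)$. The two processes $\Lambda$ are independent given $\mathcal F_0$. So Lemma 5(ii) and $\hat\sigma^2\xrightarrow{p}\sigma^2$ give (4.1).

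Suppose $\kappa$ is bounded away from zero and the errors are Gaussian. On $\mathbb A$, all $q_l$ are then bounded away from zero. By Lemmas 4 and 5(i), outside an event of arbitrarily small probability the maximum is attained within a fixed number of steps.

On those steps $r_i=U_i+o(1/B)$ and $d=X_i'\delta_0+o(1/B)$. The penalty increments are $o(1)$. The gains are $o_p(1)$, by (6.10) and because $\eta d^2=o(1)$. Hence

$$V_0-V_l=\sum\left[2\iota U_iX_i'\delta_0-(X_i'\delta_0)^2\right]+o_p(1),$$

where the sum runs over the $l$ observations moved.

We finish as in Theorem 3 of Hansen (2000). The exponential of this sum divided by $2\sigma^2$ is a mean-one martingale in its natural filtration. So the sum ever exceeds $\sigma^2x$ with probability at most $e^{-x/2}$. The two sums are independent, which gives (4.1). □

*Proof of Theorem 3.* By Lemma 1(ii) and $\gamma\ge c$, we can choose $C_2$ so that on $\mathbb A$

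$$|(\Sigma\hat\delta_k)^{(j)}|\ge\gamma\left(|(\Sigma\delta_0)^{(j)}|-C_2\lambda\right)\quad\text{for all }j,k .$$

Thus $q_l\ge c\omega^2$ and $H_l\ge c\omega^2l$. We may assume $\omega>0$.

Let $N=m/(c\omega^2)$. By Lemmas 4 and 5(i), with probability at least $1-C/m-o(1)$, both walks satisfy $V_l-V_0\ge m/2-1$ for all $l\ge N$. For large $m$, this excludes from $\mathcal C_n$ every $\tau$ with $|k(\tau)-k_0|\ge N$.

Now remove the conditioning on the $Q_i$. By Chebyshev's inequality, a given subinterval of $[0,1]$ of length $2N/n$ contains fewer than $N$ of them with probability at most $2/N\le C/m$. Applying this on each side of $\tau_0$ proves the first claim.

For the second claim, let $S=\operatorname{supp}\delta_0$. Then

$$\omega\ge\|(\Sigma\delta_0)_S\|_2-C_2\sqrt{s_\delta}\lambda\ge\kappa/C_1-C_2\sqrt{s_\delta}\lambda .\qquad\square$$

### 6.5 Proof of Theorem 4

In this proof constants may also depend on $c_0$. We have $\sqrt{s_\delta}\lambda\le C\omega\le C\kappa$. Combining $q_l\ge c\omega^2$ with Lemma 1(iii) shows that, on $\mathbb A$, $q_l\asymp\kappa^2$ and $\Pi\le C\sqrt{s_\delta}\lambda\kappa\le C\kappa^2$ at every step.

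Fix $m$ and consider the window $l\le m/q_0$. It has $O(1/\lambda^2)=o(n)$ steps, so it lies inside $\mathcal K$.

**Step 1: the fit is stable on the window.** Work on $\mathbb A$. Let $k=k_0+\iota l$, let $I$ be the block of observations moved, and let $h$ be the Lasso solution at $k$ minus the solution at $k_0$.

By (6.7) at $k_0$ and optimality at $k$, the quantity $2cn\|h\|_2^2$ is at most the change in $L_{k_0}-L_k$ between the two solutions. That change is the sum of (6.8) over $I$, with $r_i$ and $d$ computed at $k_0$, plus a penalty term. The penalty term is at most

$$n\lambda\max_j|w_{kj}-w_{k_0j}|\,\|h_\delta\|_1=o(n\lambda)\|h_\delta\|_1 .$$

Since $|I|=o(n)$, (6.2) and Lemma 1(ii) give

$$\Big\|\sum_{i\in I}r_iX_i\Big\|_\infty=o(n\lambda),\qquad \sum_{i\in I}(X_i'v)^2=o(n)\|v\|_2^2\quad\text{if }\|v\|_0\le Cs_0 .$$

Also $\lambda\|h_\delta\|_1\le C\lambda\sqrt{s_\delta}\|h\|_2\le C\kappa\|h\|_2$. Therefore

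$$\|h\|_2^2\le o(1)\left(\kappa\|h\|_2+\|h\|_2^2\right),$$

and so $\|h\|_2=o(\kappa)$.

It follows that $q$ and $\Pi$ change by $o(\kappa^2)$ over the window. The residual vector changes by $o(\kappa)$ in the norm $\|\cdot\|_n$, and $\|X'r\|_\infty\le Cn\lambda$. Hence $n^{-1}r'X\hat\delta$ also changes by $o(\kappa^2)$. By (4.2), the same is true of $\mu_\iota$.

**Step 2: the limit.** By (6.10), the sum of the $\Gamma_l$ over the window is at most $Cms_\delta/(n\kappa^2)+R=o_p(1)$. Put $\rho_\iota=q_0/(q_0+\mu_\iota)$, with $\mu_\iota$ taken at $k_0$. This variable is $\mathcal F_0$-measurable. On $\mathbb A$ it lies in $[c,1]$ and equals $\hat\rho_\iota+o(1)$.

By (6.4) and Step 1, uniformly in $u\in[0,m]$,

$$V_0-V_{\lfloor u/q_0\rfloor}=M_{\lfloor u/q_0\rfloor}-u/\rho_\iota+o_p(1).$$

By (6.5), the conditional variances of the increments of $M$ up to this index sum to $4\sigma^2u+o_p(1)$. Their conditional third absolute moments sum to $o_p(1)$. Under these two conditions, the martingale functional central limit theorem (Helland, 1982) gives weak convergence to $2\sigma\mathbb W(u)$, where $\mathbb W$ is a standard Brownian motion.

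We apply this theorem conditionally on $\mathcal F_0$, along any sequence of conditioning values with $\mathbb P(\mathbb A^c\mid\mathcal F_0)\to0$ and convergent $\rho_\pm$. This suffices by a subsequence argument.

By Lemmas 4 and 5(i), the maximum of $V_0-V_l$ lies in the window with probability at least $1-C/m-o(1)$. The supremum of $2\sigma\mathbb W(u)-u/\rho$ over $u\ge0$ is exponential with mean $2\sigma^2\rho$. Letting $m\to\infty$ and using the conditional independence of the two walks gives the stated limit.

If $\kappa^2/(s_\delta\lambda^2)\to\infty$, then $\mu_\pm\le C\sqrt{s_\delta}\lambda\kappa=o(q_0)$. If $\|\Sigma\delta_0\|_\infty=O(\lambda)$, then at $k_0$

$$q_0\le\|\hat\delta\|_1\|\Sigma\hat\delta\|_\infty=O(\lambda)\|\hat\delta\|_1=O(\mu_\pm).$$

These give the last two claims. □

### 6.6 Proof of Proposition 1

Let $p=10$ and $\mathbb T=[1/5,4/5]$. Let $X_i^{(1)},\dots,X_i^{(9)},\tilde X_i,U_i$ be independent standard normal variables, independent of $Q_i$, and put

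$$X_i^{(10)}=\tfrac15\operatorname{sign}(\tfrac12-Q_i)\sum_{j\le9}X_i^{(j)}+\tfrac45\tilde X_i .$$

Then $\Sigma=I$, and every covariate has conditional variance one given $Q_i$. Take $\beta_0=(1,\dots,1,0)'$, $\delta_0=(n^{-1/2},0,\dots,0)'$ and $\tau_0=3/4$.

Since $n^{-1/2}=o(\lambda)$, the minimizer of $L_k(\beta,0)$ is

$$\beta_0-\tfrac\lambda2(1,\dots,1,0)'+o_p(\lambda).$$

Its residuals $r_i$ satisfy

$$\frac2{n\lambda}\sum_ir_iX_i^{(j)}\mathbf 1\{Q_i<\tau\}\xrightarrow{p}\begin{cases}\tau,&j\le9,\\ \tfrac95\min(\tau,1-\tau),&j=10,\end{cases}$$

while each weight $\|X^{(j)}(\tau)\|_n$ tends to $\sqrt\tau$.

At $\tau=3/4$ the limits are $0.75$ and $0.45$, both below $\sqrt{3/4}$. So the linear fit satisfies the KKT conditions, and $V(3/4)=V^{\rm lin}$ with probability tending to one.

At $\tau=1/2$ the limit for $j=10$ is $0.9>\sqrt{1/2}$. Setting $\delta^{(10)}$ to a small multiple of $\lambda$ then shows that $V(1/2)\le V^{\rm lin}-cn\lambda^2$ with probability tending to one. Since $\hat\sigma^2=O_p(1)$ and $n\lambda^2\to\infty$, we conclude that $LR_n(\tau_0)\xrightarrow{p}\infty$. □
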